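# Existence and size of optimal tolls when the value of time is unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the existence of link tolls that induce a given flow in a multiclass network equilibrium problem with fixed demand. Tolls are added to user costs that are continuous in the flow, and no boundedness or integrability over the population is assumed. For users with a linear and unbounded value of time, the condition is that each origin–destination pair travel on a fastest path in some decomposition of the flow. We determine the networks in which the system optimum meets this condition for all separable nondecreasing delays. When it fails, and assuming Lipschitz nondecreasing delays and a common value-of-time distribution, we find the size of the tolls needed to approach the optimum.

*Keywords:* Network equilibrium; Multiclass; Optimal tolls; Unbounded value of time; Series-parallel networks

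## 1. Introduction

Marginal cost tolls lead identical users of a congested network to minimize total delay (Beckmann et al. [1]). When users differ in their value of time (VOT), optimal tolls still exist under a variety of assumptions. For finitely many classes, they were derived from linear programming duality by Yang and Huang [2], Fleischer et al. [3] and Karakostas and Kolliopoulos [4]. Cole et al. [5] treated a continuum of users with bounded VOT and one origin–destination (OD) pair. Marcotte and Zhu [6] stated the result for several OD pairs, nonseparable delays and a VOT density with compact support. Later work covers class-specific costs (Harks [7]) and dynamic flows (Graf et al. [8]), in both cases for finitely many classes. Continuous populations also appear in Dial [9] and in Su et al. [10], where the objective is a welfare measure that reflects the users' valuations.

The distributions commonly fitted to VOT data, such as the lognormal, are unbounded. Boundedness cannot simply be dropped, since in Braess's network no finite toll keeps the most hurried users off the shortcut. To our knowledge, no condition on the network and the flow has been given that separates the solvable instances from the others. This work provides one, for every population whose costs are additive in the toll and continuous in the flow. It has two complements. First, for separable nondecreasing delays, we identify the networks that admit optimal tolls under every VOT distribution. Second, when optimal tolls do not exist, we show that the size of nearly optimal ones is governed by the VOT tail and by the value of one linear program. This last part assumes Lipschitz nondecreasing delays and the same VOT distribution on all OD pairs.

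Section 2 describes the model and explains why the argument of [6] is not available to us. Section 3 contains the existence criterion, Section 4 the characterization of networks, and Section 5 the analysis of capped tolls.

## 2. The multiclass model

Consider a directed network with arc set $A$, where $|A|=m$, and a finite set $K$ of OD pairs. Pair $k$ has origin $o_k$, destination $d_k\ne o_k$, demand $b_k>0$ and a nonempty set $P_k$ consisting of its simple paths. Let $b=\sum_k b_k$. We write $\delta_p$ for the arc incidence vector of a path $p$, and $T(p)=\langle T,\delta_p\rangle$ for $T\in\mathbb R^A$. The feasible path and arc flows are

$$\Omega_v=\Big\{v\ge0:\sum_{p\in P_k}v_p=b_k\ \ \forall k\Big\},\qquad \Omega_x=\Big\{\Delta v=\sum_p v_p\delta_p: v\in\Omega_v\Big\}.$$

The delay function $F:\Omega_x\to\mathbb R^A$ is continuous and positive, and need not be separable. Path delays are denoted by $t_p(X)=\langle F(X),\delta_p\rangle$. A *system optimum* minimizes $Z(X)=\langle F(X),X\rangle$ over $\Omega_x$. A flow $X^*\in\Omega_x$ is *minimal* if no other $X\in\Omega_x$ satisfies $X\le X^*$. Every system optimum is minimal when $F$ is nondecreasing.

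A *population* is a measure space $(\Theta,\mu)$, partitioned into measurable sets $\Theta_k$ of mass $b_k$, together with real costs $c_p(\theta,X)$ for $\theta\in\Theta_k$ and $p\in P_k$. Costs are expressed in money, and are measurable in $\theta$ and continuous in $X$. This covers nonlinear valuations of delay, multiple criteria and random utility terms. The population is *linear* if

$$c_p(\theta,X)=\alpha(\theta)\,t_p(X),\qquad 0\le\alpha(\theta)<\infty,$$

where $\alpha$ is the VOT. We call $\alpha$ unbounded on a set if it is not essentially bounded there.

An *assignment* gives each $\theta\in\Theta_k$, measurably, a probability vector on $P_k$, and $\theta$ *uses* the paths that receive positive probability. Integration yields a path flow $v$ and an arc flow $X=\Delta v$. The assignment is an *equilibrium* for the toll vector $T\in\mathbb R^A$ if almost every $\theta\in\Theta_k$ uses only paths that minimize $c_p(\theta,X)+T(p)$ over $P_k$. We say that $T$ *induces* $X^*$ if some equilibrium for $T$ has arc flow $X^*$.

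For finitely many classes, the tolls of [2] are the multipliers of the constraint $X\le X^*$ in a linear program. For a continuum, Marcotte and Zhu project that program onto the pairs $(X,\bar X)$, where $\bar X$ is the VOT-weighted flow. They then apply linear programming duality, on the grounds that these pairs form a polyhedron [6, Lemma 3.1]. That lemma is incorrect. With two parallel arcs, unit demand and a VOT uniform on $[0,1]$, the pairs $(X_1,\bar X_1)$ fill the region

$$X_1^2/2\le\bar X_1\le X_1-X_1^2/2 .$$

We make no use of the lemma, and their theorem will be recovered in Corollary 3.1. Without a bound on the VOT, the theorem itself fails, even when every arc carries flow.

**Example 2.1.** The arcs $(1,2)$, $(2,3)$ and $(1,3)$ have delays $X_{12}$, $X_{23}$ and $3$, and the ends of each arc form an OD pair with unit demand. If an amount $y$ of the pair $(1,3)$ travels through node 2, then $Z=5+y+2y^2$. The optimum is thus $y=0$, where the route through node 2 is faster than the direct arc by one unit. Every user of that pair with $\alpha>T_{12}+T_{23}-T_{13}$ prefers it, so no toll vector is optimal if $\alpha$ is unbounded on that pair.

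## 3. An existence criterion

Fix $X^*\in\Omega_x$. A path $p$ is *usable* if $v_p>0$ for some $v\in\Omega_v$ with $\Delta v=X^*$. Let $Q_k$ be the set of usable paths in $P_k$, and $Q=\bigcup_kQ_k$. By averaging, there is a decomposition $v^*$ of $X^*$ whose support is exactly $Q$. We define the *stray flow* of $v\in\Omega_v$ as $e(v)=\sum_{p\notin Q}v_p$, and the *regret* of $\theta\in\Theta_k$ as

$$g(\theta)=\min_{q\in Q_k}c_q(\theta,X^*)-\min_{p\in P_k}c_p(\theta,X^*).$$

Our tolls have two parts. One keeps users on the usable paths, and the other distributes them among these paths. Passing to the usable paths is an instance of facial reduction (Borwein and Wolkowicz [11]), and restores a relative interior condition of the kind used by Borwein and Lewis [12]. The first part is supplied by the following lemma.

**Lemma 3.1.** *There exist $R^0\in\mathbb R^A$ and numbers $\pi_k^0$ such that $R^0(q)=\pi^0_k$ for $q\in Q_k$ and $R^0(p)\ge\pi_k^0+1$ for $p\in P_k\setminus Q_k$. If $X^*$ is minimal, one can take $R^0_a\ge1$ for every arc $a$.*

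**Proof.** Consider the linear program with zero objective and constraints $v\in\Omega_v$, $\Delta v=X^*$. Its dual constraints read $R(p)\ge\pi_k$ for $p\in P_k$. By the Goldman–Tucker theorem [13], there are primal and dual optimal solutions for which exactly one member of each complementary pair is positive. The dual slack is then positive on every path outside $Q$. It vanishes on $Q$, by complementarity with $v^*$.

If $X^*$ is minimal, we use the constraint $\Delta v\le X^*$ instead. The feasible set is unchanged and these inequalities are tight throughout it, so the same theorem makes all their multipliers positive. In both cases, scaling completes the proof. □

With $\|\cdot\|$ denoting the Euclidean norm, it follows that

$$e(v)\le\langle R^0,\Delta v-X^*\rangle\le\|R^0\|\,\|\Delta v-X^*\|\qquad\forall v\in\Omega_v. \tag{1}$$

The next lemma shows that the second part of the toll stays bounded, however large the first is, even if a small set of users is free to leave $Q$. Its proof applies a fixed point argument to aggregate best responses, in the manner of Schmeidler [14], with an additional player who sets prices.

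**Lemma 3.2.** *There are constants $\eta,\rho>0$ with the following property. Let $E\subseteq\Theta$ be measurable with $\mu(E)\le\eta$, and let $R\in\mathbb R^A$ be such that $R(\cdot)$ is constant on each $Q_k$. Then there exist $S\in\mathbb R^A$ with $\|S\|_1\le\rho$, and an assignment whose arc flow $X$ satisfies*

$$\|X-X^*\|\le\sqrt m\,\mu(E),$$

*such that almost every $\theta\in\Theta_k$ uses only paths that minimize $c_p(\theta,X)+R(p)+S(p)$ over $P_k$ if $\theta\in E$, and over $Q_k$ if $\theta\notin E$.*

**Proof.** Let $L$ be the span of the vectors $\delta_p-\delta_q$, with $p,q\in Q_k$ and $k\in K$. Write $\underline S_k=\min_{q\in Q_k}S(q)$. The function

$$\psi(S)=\langle S,X^*\rangle-\sum_kb_k\underline S_k=\sum_k\sum_{q\in Q_k}v^*_q\,(S(q)-\underline S_k)$$

is continuous, positively homogeneous and nonnegative, and vanishes only if $S\perp L$. Hence there is $\eta>0$ such that $\psi(S)\ge4\eta\|S\|_1$ on $L$. Next, for $\theta\in\Theta_k$, let

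$$\omega(\theta)=\max\{|c_p(\theta,X)-c_q(\theta,X)|:\ p,q\in P_k,\ X\in\Omega_x\}.$$

This function is finite and measurable, so $\mu\{\omega>\beta\}\le\eta$ for some $\beta\ge 0$. We set $\rho=1+\beta b/(2\eta)$ and $\mathcal S=\{S\in L:\|S\|_1\le\rho\}$.

For $(X,S)\in\Omega_x\times\mathcal S$, let $J(\theta,X,S)$ be the set of minimizing paths described in the statement. Let $D(X,S)$ be the set of arc flows of the assignments in which almost every user keeps to these paths. If $\Theta_J$ denotes the set of users whose minimizing set is $J$, then

$$D(X,S)=\sum_J\mu(\Theta_J)\,\mathrm{conv}\{\delta_p:p\in J\}.$$

This is a nonempty polytope, whose support function in a direction $d$ is $\int\max_{p\in J(\theta,X,S)}d(p)\,d\mu$. If $(X^n,S^n)\to(X,S)$, then for each $\theta$ we eventually have $J(\theta,X^n,S^n)\subseteq J(\theta,X,S)$. By Fatou's lemma, the support function is upper semicontinuous in $(X,S)$, so $D$ has a closed graph. Kakutani's theorem now yields a pair $(X,S)$ with

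$$X\in D(X,S),\qquad S\in\arg\max_{S'\in\mathcal S}\langle S',X-X^*\rangle .$$

Consider an assignment that realizes $X\in D(X,S)$. Since $R(\cdot)$ is constant on $Q_k$, a user in $\Theta_k\setminus E$ with $\omega(\theta)\le\beta$ uses only paths with $S(p)-\underline S_k\le\beta$. The remaining users have mass at most $2\eta$, and every path of $P_k$ satisfies $S(p)-\underline S_k\le\|S\|_1$. Therefore

$$0\le\langle S,X-X^*\rangle\le\beta b+2\eta\|S\|_1-\psi(S)\le\beta b-2\eta\|S\|_1 .$$

It follows that $\|S\|_1<\rho$. Thus $S$ maximizes a linear function at a relative interior point of $\mathcal S$, which forces $X-X^*\perp L$.

Finally, move the users of $E$ to usable paths, and call the resulting arc flow $Y$. Then $Y-X^*\in L$ and $\|X-Y\|\le\sqrt m\,\mu(E)$, whence

$$\|X-X^*\|^2=\langle X-X^*,X-Y\rangle\le\sqrt m\,\mu(E)\,\|X-X^*\|.\qquad\square$$

We can now state the main result.

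**Theorem 3.1.** *Consider any population and any $X^*\in\Omega_x$.*

*(i) Some toll vector induces $X^*$ if and only if the regret $g$ is essentially bounded.*

*(ii) For every $\varepsilon>0$, some toll vector admits an equilibrium with $\|X-X^*\|\le\varepsilon$.*

*If $X^*$ is minimal, the tolls in (i) and (ii) can be taken nonnegative.*

**Proof.** Suppose that $T$ induces $X^*$. The path flow of the corresponding equilibrium decomposes $X^*$, so almost every $\theta\in\Theta_k$ uses some $q\in Q_k$. For all $p\in P_k$, we then have $c_q(\theta,X^*)-c_p(\theta,X^*)\le T(p)-T(q)\le\|T\|_1$. Hence $g\le\|T\|_1$ almost everywhere.

Conversely, suppose that $g\le s$ almost everywhere. Apply Lemma 3.2 with $E=\emptyset$ and $R=(s+\rho)R^0$, and set $T=R+S$. The assignment obtained has arc flow $X^*$. For $p\in P_k\setminus Q_k$ and $q\in Q_k$,

$$T(p)-T(q)\ge(s+\rho)-\|S\|_1\ge s. \tag{2}$$

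Choosing $q$ to minimize $c_q(\theta,X^*)$ over $Q_k$, we see that $p$ is no cheaper than $q$ once tolls are included. A cheapest path of $Q_k$ is therefore a cheapest path of $P_k$, and the assignment is an equilibrium.

For (ii), choose $s\ge0$ so large that $E=\{\omega>s\}$ has mass at most $\min(\eta,\varepsilon/\sqrt m)$. Apply Lemma 3.2 to this set, again with $R=(s+\rho)R^0$ and $T=R+S$. By (2), users outside $E$ gain nothing by leaving $Q$, and users in $E$ already choose among all paths.

If $X^*$ is minimal, then $T_a\ge s+\rho-\|S\|_1\ge0$ in both constructions. □

For linear populations, the shape of the VOT distribution turns out to be irrelevant. Let $t_p^*=t_p(X^*)$, and call a path of $P_k$ *fastest* if it minimizes $t^*_p$ over $P_k$.

**Corollary 3.1.** *For a linear population, some toll vector induces $X^*$ if and only if $Q_k$ contains a fastest path for every $k$ such that $\alpha$ is unbounded on $\Theta_k$. If $X^*$ is minimal, whether $Q_k$ contains a fastest path can be decided in polynomial time from rational data $(b_k)$, $X^*$ and $F(X^*)$.*

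**Proof.** On $\Theta_k$, we have $g=\alpha\,(\min_{Q_k}t^*_q-\min_{P_k}t^*_p)$, which gives the first assertion.

Let $X^*$ be minimal. By Lemma 3.1, $Q_k$ is the set of shortest paths for positive arc lengths. It therefore consists of all the $o_k$–$d_k$ paths in the subgraph formed by its arcs. By minimality, a node–arc multicommodity flow that meets the demands and totals at most $X^*$ carries no flow of any pair around a cycle, and totals exactly $X^*$. An arc thus belongs to the subgraph if and only if it carries flow of pair $k$ in some such solution, which is decided by one linear program. It remains to compare the least delays in the subgraph and in the whole network. □

The theorem of [6] is the case where $\alpha$ is bounded on every $\Theta_k$, so that the condition is void.

**Note:** If the population is linear, $\alpha>0$ almost everywhere and $F$ is strictly monotone, then all equilibria for a given toll vector have the same arc flow. Indeed, let $x(\theta)$ and $y(\theta)$ be the expected incidence vectors of user $\theta$ in two equilibria with arc flows $X$ and $Y$. Adding the two optimality conditions and dividing by $\alpha(\theta)$ gives $\langle F(X)-F(Y),x(\theta)-y(\theta)\rangle\le0$. Integration yields $X=Y$.

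## 4. Networks that always admit optimal tolls

We now ask when the topology alone guarantees the condition of Corollary 3.1. A two-terminal digraph is *series-parallel* if it is built from single arcs by series and parallel compositions. We call the graphs formed along the way *components*, and a path between the terminals of a component, within that component, a *crossing*. A series-parallel digraph is acyclic, and each of its arcs lies on a crossing. It is a series composition of *blocks*, each of which is either a single arc or a parallel composition. Blocks of the second kind are called *proper*.

Let $G_k$ be the union of the paths in $P_k$. The network is *block-matching* if every $G_k$ is series-parallel with terminals $o_k,d_k$, and any two blocks of any $G_k$ and $G_l$ either coincide or share no arc. This type of condition originates in the work of Chen et al. [15] on Braess's paradox. The name comes from Cole et al. [16], who study the effect of user diversity on equilibrium costs. Our analysis of blocks is in the spirit of these two papers.

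We rely on one known fact. If $G_k$ is not series-parallel, then it contains a *Wheatstone subgraph*. This consists of distinct nodes $n_1,\dots,n_4$ and of paths

$$n_1\to n_2,\quad n_1\to n_3,\quad n_2\to n_4,\quad n_3\to n_4,\quad n_2\to n_3,\quad o_k\to n_1,\quad n_4\to d_k,$$

that are disjoint except at the indicated ends, the last two being possibly trivial. Indeed, such a $G_k$ is vulnerable to Braess's paradox [15], and every vulnerable digraph contains a Wheatstone subgraph [17, Theorem 4.10].

Counterexamples will be produced by means of the next lemma.

**Lemma 4.1.** *Let $w,f\in\mathbb R^A$ satisfy $w_a/2<f_a\le w_a$ for all $a$. Let $X^*\in\Omega_x$ result from routing all demand on $w$-shortest paths, and assume that $f_a=w_a$ whenever $X^*_a=0$. Suppose that no $w$-shortest path of some pair $k$ is $f$-shortest. Then there are separable, positive, increasing affine delays for which $X^*$ is the unique system optimum and $Q_k$ contains no fastest path.*

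**Proof.** Lowering $f$ slightly, we may assume that $f_a<w_a$ whenever $X_a^*>0$. Set

$$F_a(X_a)=\begin{cases}2f_a-w_a+(w_a-f_a)X_a/X_a^*&\text{if }X^*_a>0,\\ w_a+X_a&\text{otherwise.}\end{cases}$$

Then $F(X^*)=f$ and $\nabla Z(X^*)=w$. Since $Z$ is strictly convex and $X^*$ minimizes $\langle w,\cdot\rangle$ over $\Omega_x$, it is the unique optimum. For the same reason, every decomposition of $X^*$ uses only $w$-shortest paths, and none of those in $P_k$ is fastest. □

**Theorem 4.1.** *Fix a network, its OD pairs and their demands.*

*(i) If the network is block-matching and the delays are separable, continuous, positive and nondecreasing on $[0,\infty)$, then every system optimum is induced by nonnegative tolls, for every linear population.*

*(ii) Otherwise, there are separable, positive, increasing affine delays whose unique system optimum is induced by no toll vector, for any linear population whose VOT is unbounded on every OD pair.*

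**Proof.** (i) Distinct blocks share no arc. Suppose that we are given, in each block, a flow between its terminals whose value is the total demand of the pairs having that block. Decompose each of these flows into crossings, and let every user draw crossings independently, block by block, in proportion to their flows. This realizes the given flows. Hence $\Omega_x$ is the product of the sets of such block flows.

Let $X^*$ be a system optimum. We claim that every component $W$ of a block, if it carries flow, has a fastest crossing all of whose arcs carry flow. We argue by induction. The claim is immediate for single arcs, for series compositions, and for parallel compositions whose two parts carry flow.

So let $W$ be the parallel composition of $W_1$, which carries flow, and $W_2$, which does not. Let $\sigma_1$ be the crossing of $W_1$ given by induction, and let $\sigma_2$ be a fastest crossing of $W_2$. Moving a small amount $\varepsilon$ from $\sigma_1$ to $\sigma_2$ is feasible. As delays are nondecreasing, it changes $Z$ by at most

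$$\varepsilon\Big(\sum_{a\in\sigma_2}F_a(\varepsilon)-\sum_{a\in\sigma_1}F_a(X_a^*)\Big).$$

By optimality and continuity, $\sigma_2$ is no faster than $\sigma_1$. This proves the claim.

In each block, the crossing just found has positive flow in some decomposition: subtract a small multiple of it and decompose the remainder. The independent drawing then gives positive flow to the concatenation of these crossings in $G_k$, which is a fastest path of $P_k$. Corollary 3.1 applies, with nonnegative tolls since $X^*$ is minimal.

(ii) By Corollary 3.1, it suffices to meet the hypotheses of Lemma 4.1. In the constructions below, demand that is not explicitly routed follows arbitrary $w$-shortest paths.

Suppose first that some $G_k$ is not series-parallel, and take a Wheatstone subgraph. Give total length $5$ to each of its first four paths, total length $1$ to $n_2\to n_3$, and positive lengths to the arcs of the last two paths. Make all other arcs prohibitively long. Split $b_k$ equally between the two outer routes. Let $f=3w/5$ on $n_1\to n_2$ and $n_3\to n_4$, and $f=w$ elsewhere. Between $n_1$ and $n_4$, the outer routes have $w$-length $10$ and $f$-length $8$, while the third route has $w$-length $11$ and $f$-length $7$. Lemma 4.1 applies.

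Assume from now on that every $G_k$ is series-parallel, and consider the following property.

(P) If a path $q\in P_l$ has an arc in a proper block $B$ of some $G_k$, then $q$ contains a crossing of $B$.

Suppose that (P) fails for $q$ and $B$. Write $B$ as the parallel composition of $B_1$ and $B_2$, where $q$ has an arc in $B_1$, and let $\sigma$ be a crossing of $B_1$ through that arc. Assign length $1$ to the arcs of $q$, length $m^2$ to those of $\sigma\setminus q$, a length $z\ge m$ to those of $B_2\setminus q$, and length $m^3$ to all others. As $q$ has fewer than $m$ arcs, it is the only shortest path of $P_l$.

Let $\sigma'$ be a shortest crossing of $B_1$. Since $w(\sigma)<m^3$, it is contained in $\sigma\cup q$. It has an arc $a$ in $q$, for otherwise it would be a crossing strictly contained in $\sigma$. It also has an arc outside $q$, so that $w(\sigma')\ge m^2$.

The least length of a crossing of $B_2$ is continuous in $z$ and is at most $m^2-m$ at $z=m$. It tends to infinity with $z$, because no crossing lies in $q$. Choose $z$ so that this length equals $w(\sigma')-1/4$. Let $f_a=2/3$, and $f=w$ on the other arcs. Arc $a$ carries the flow of pair $l$. All $w$-shortest paths of $P_k$ go through $B_2$, and all $f$-shortest ones go through $B_1$. Lemma 4.1 applies again.

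It remains to show that (P) makes the network block-matching. Let $B$ and $B'$ be blocks of $G_k$ and $G_l$ with a common arc. If both are single arcs they coincide, so assume that $B$ is proper, with initial node $i$ and final node $j$. Take $q\in P_l$ through the common arc. By (P), $q=q_1\sigma q_2$, where $\sigma$ is a crossing of $B$.

Suppose that $q_1$ contains a node $n\ne i$ of $B$. A path of $B$ from $n$ to $j$ avoids $i$, starts on $q_1$ and ends on $q_2$. It therefore has a subpath from $q_1$ to $q_2$ with no interior node on either. Together with an initial part of $q_1$ and a final part of $q_2$, this subpath forms a member of $P_l$ that has an arc in $B$ but avoids $i$. This contradicts (P). Hence $q_1$ meets $B$ only at $i$ and, symmetrically, $q_2$ meets $B$ only at $j$.

Any crossing of $B$ may thus replace $\sigma$ in $q$, so $B\subseteq G_l$. Any two arcs from opposite sides of the parallel composition $B$ lie on a common undirected cycle, and such a cycle lies within one block of $G_l$. Consequently $B\subseteq B'$. Then $B'$ is proper too, and exchanging roles gives $B=B'$. □

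One may also close the arcs that the optimum does not use, which amounts to allowing infinite tolls. For one OD pair, this device goes back, as far as we know, to [5]. The next result gives its exact scope.

**Proposition 4.1.** *If all OD pairs share an origin, or all share a destination, then any minimal $X^*$ is induced by nonnegative tolls, for any population, once the arcs with $X_a^*=0$ are removed. For every other set of OD pairs, there are a network and increasing affine delays such that, even after this removal, no tolls induce the system optimum for any linear population whose VOT is unbounded on every pair.*

**Proof.** With a common origin or destination, every nonnegative arc vector with the right node balances decomposes into demand-feasible paths and cycles. By minimality, the support of $X^*$ is acyclic. Any path of $P_k$ in this support is usable, since we can subtract a small multiple of it and decompose the remainder. Thus $g=0$ in the reduced network, and Theorem 3.1 applies.

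In any other set of pairs, there are two with $o_1\ne o_2$ and $d_1\ne d_2$. Add nodes $n_2,n_3$, arcs $(o_1,n_2)$, $(o_1,n_3)$, $(n_2,d_1)$, $(n_3,d_1)$ of length $5$, and arcs $(o_2,n_2)$, $(n_2,n_3)$, $(n_3,d_2)$ of length $1$. Give every other pair a very long direct arc. Route pair 1 and define $f$ as in the Wheatstone construction above. Pair 2 uses $(n_2,n_3)$, so all three routes of pair 1 survive the removal. Under the delays of Lemma 4.1, the fastest of them is not usable. □

## 5. Optimization under a toll cap

When the criterion fails, Theorem 3.1(ii) still allows us to approach $X^*$, and we now determine how large the tolls must be. Throughout this section, $X^*$ is minimal, $F$ is Lipschitz on $\Omega_x$, and the population is linear. The VOT has the same unbounded distribution on every OD pair, with tail

$$\bar H(s)=\mu\{\theta\in\Theta_k:\alpha(\theta)>s\}/b_k>0 .$$

Let $\tau_k=\min_{q\in Q_k}t_q^*$. For $p\in P_k$, let $u_p=\max(0,\tau_k-t^*_p)$ be the time saved by leaving the usable paths for $p$. We denote by $\kappa$ the value of the linear program

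$$\text{CAP:}\qquad\begin{aligned}\min_{R\ge0,\ \pi}\quad&\|R\|_\infty\\ \text{subject to}\quad&R(q)=\pi_k&&\forall k,\ q\in Q_k,\\&R(p)\ge\pi_k+u_p&&\forall k,\ p\in P_k.\end{aligned}$$

A large multiple of $(R^0,\pi^0)$ is feasible. Moreover, $\kappa=0$ if and only if $u=0$, which by Corollary 3.1 means that $X^*$ can be induced exactly. The constraints are equivalent to

$$\langle R,X^*\rangle=\sum_kb_k\pi_k,\qquad R(p)\ge\pi_k,\qquad R(p)+t_p^*\ge\pi_k+\tau_k\quad\forall k,\ p\in P_k .$$

These inequalities are lower bounds on shortest path lengths and can be written with node potentials. Hence $\kappa$ is computable in polynomial time from the data of Corollary 3.1.

Our error terms involve the function

$$r(s)=1+\int_0^s\bar H(z)\,dz\ \ge\ s\bar H(s),$$

which is always $o(s)$, and is bounded when the VOT has a finite mean.

**Theorem 5.1.** *Under the assumptions of this section, there is a constant $C$ such that the following hold for all large $s$.*

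*(i) Some $T\ge0$ with $\|T\|_\infty\le\kappa s+Cr(s)$ admits an equilibrium with $\|X-X^*\|\le C\bar H(s)$.*

*(ii) Every $T\ge0$ that admits an equilibrium with $\|X-X^*\|\le\bar H(s)/C$ satisfies $\|T\|_\infty\ge\kappa s-Cr(s)$.*

**Proof.** Let $\ell$ be a common Lipschitz constant of the functions $t_p$. Implied constants below do not depend on $s$, $T$ or the equilibrium.

(i) Let $R$ solve CAP, and let $E=\{\alpha>s\}$. For large $s$, we have $\mu(E)=b\bar H(s)\le\eta$. Set $\zeta=\ell\sqrt m\,\mu(E)$ and $\lambda=\rho+2s\zeta$. Apply Lemma 3.2 to $E$ and $sR+\lambda R^0$, and let

$$T=sR+\lambda R^0+S .$$

Then $T\ge0$, and $\|T\|_\infty\le\kappa s+O(1+s\bar H(s))$. The assignment obtained satisfies $\|X-X^*\|\le\sqrt m\,b\bar H(s)$, so that $|t_p(X)-t^*_p|\le\zeta$ for all $p$.

Take $\theta\in\Theta_k\setminus E$, a path $p\in P_k\setminus Q_k$, and $q\in Q_k$ with $t^*_q=\tau_k$. Then

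$$\alpha(\theta)\,(t_q(X)-t_p(X))\le s(u_p+2\zeta)=su_p+\lambda-\rho\le T(p)-T(q).$$

Thus $\theta$ gains nothing by leaving $Q_k$, and the assignment is an equilibrium.

(ii) Consider an equilibrium for $T\ge0$ with path flow $v$. Write $\varepsilon=\|X-X^*\|$ and $\underline b=\min_kb_k$. We prove the stronger implication

$$e(v)<\underline b\,\bar H(s)\quad\Longrightarrow\quad\|T\|_\infty\ge\kappa s-O(r(s)+s\varepsilon). \tag{3}$$

By (1) and the inequality $s\bar H(s)\le r(s)$, this gives (ii). We may assume that $\|T\|_\infty\le\kappa s$. Setting $\pi_k=\min_{p\in P_k}T(p)$, we show that $(T,\pi)$ nearly satisfies the constraints of CAP with $u$ replaced by $su$.

Let $\bar t$ bound all path delays over $\Omega_x$. A user in $\Theta_k$ pays at most $\pi_k+\min(\alpha\bar t,\,m\kappa s)$, and $\int\min(\alpha,s)\,d\mu\le b\,r(s)$. Hence

$$\sum_k\sum_{q\in Q_k}v_q^*\,(T(q)-\pi_k)=\langle T,X^*-X\rangle+\sum_k\sum_{p\in P_k}v_p\,(T(p)-\pi_k)=O(s\varepsilon+r(s)).$$

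Every term on the left is nonnegative, and $v^*$ is positive on $Q$. Therefore

$$0\le T(q)-\pi_k\le O(s\varepsilon+r(s))\qquad\forall q\in Q_k. \tag{4}$$

Next, the stray flow is smaller than the mass of $\Theta_k\cap\{\alpha>s\}$. So some user in this set has a cheapest path $q$ in $Q_k$. If $p\in P_k$ and $u_p>2\ell\varepsilon$, then $t_q(X)-t_p(X)\ge u_p-2\ell\varepsilon>0$, and consequently

$$T(p)-\pi_k\ge T(p)-T(q)\ge s\,(u_p-2\ell\varepsilon). \tag{5}$$

If $u_p\le2\ell\varepsilon$, the inequality between the outer members of (5) is trivial.

By Hoffman's theorem [18], the distance from a point to the solution set of a consistent linear system is at most a constant times its largest constraint violation, and the constant depends only on the matrix. By (4) and (5), $(T,\pi)$ thus lies within $O(s\varepsilon+r(s))$ of a point $(R',\pi')$ such that $(R',\pi')/s$ is feasible for CAP. Since $\|R'\|_\infty\ge\kappa s$, we obtain (3). □

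Under regularity conditions, the theorem determines the delay lost by capping tolls. Let $\Lambda(M)$ be the infimum of $Z(X)-Z(X^*)$ over the equilibria of all toll vectors with entries in $[0,M]$.

**Corollary 5.1.** *In addition to the assumptions of this section, suppose that $\kappa>0$ and that the VOT has a finite second moment. Suppose also that $Z$ is convex and differentiable, that $Z(X)-Z(X^*)\ge c\|X-X^*\|^2$ on $\Omega_x$ for some $c>0$, and that every shortest path for the marginal delays $\nabla Z(X^*)$ is usable. Then there is a constant $C$ such that, for all large $M$,*

$$C^{-1}\,\bar H(M/\kappa+C)\le\Lambda(M)\le C\,\bar H(M/\kappa-C).$$

**Proof.** The function $r$ is bounded and $Z$ is Lipschitz, so the upper bound follows from Theorem 5.1(i).

For the lower bound, note that $X^*$ uses only paths of least marginal delay, while every path outside $Q$ has a strictly larger one. By convexity, there is $c'>0$ such that

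$$Z(\Delta v)-Z(X^*)\ge\langle\nabla Z(X^*),\Delta v-X^*\rangle\ge c'e(v)\qquad\forall v\in\Omega_v .$$

Suppose that $\Lambda(M)<c'\underline b\,\bar H(s)$. Then some equilibrium with $\|T\|_\infty\le M$ has $e(v)<\underline b\,\bar H(s)$. It also satisfies $s^2\|X-X^*\|^2=O(s^2\bar H(s))=O(1)$, by the moment assumption. From (3), we get $M\ge\kappa s-C_1$ for a constant $C_1$. This is false for $s=(M+C_1+1)/\kappa$, which proves the lower bound. □

For lognormal and gamma distributions, and for Pareto distributions of index greater than 2, a bounded shift of the argument changes $\bar H$ by a bounded factor. The corollary then reads $\Lambda(M)=\Theta(\bar H(M/\kappa))$. In Example 2.1, we have $\kappa=1/2$, and the loss is of order $\bar H(2M)$.

## 6. Conclusion

With fixed demand and costs that are additive in the toll and continuous in the flow, a flow can be induced exactly when the users' regret at being confined to usable paths is essentially bounded. For a linear VOT, all that matters is on which OD pairs the VOT is unbounded and whether those pairs can use a fastest path. Outside block-matching networks this can fail for affine delays, so truncating a VOT distribution may create optimal tolls where none existed.

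We have not considered elastic demand or income effects. Also, while the criterion and the constant $\kappa$ are computable in polynomial time for linear populations and minimal flows, the correction $S$ comes from a fixed point argument, and we make no claim about the complexity of finding it.

## References

[1] M. Beckmann, C.B. McGuire, C.B. Winsten, Studies in the Economics of Transportation, Yale University Press, New Haven, 1956.

[2] H. Yang, H.-J. Huang, The multi-class, multi-criteria traffic network equilibrium and systems optimum problem, Transportation Research B 38 (2004) 1–15.

[3] L. Fleischer, K. Jain, M. Mahdian, Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games, in: Proceedings of the 45th IEEE Symposium on Foundations of Computer Science, 2004.

[4] G. Karakostas, S.G. Kolliopoulos, Edge pricing of multicommodity networks for heterogeneous selfish users, in: Proceedings of the 45th IEEE Symposium on Foundations of Computer Science, 2004.

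[5] R. Cole, Y. Dodis, T. Roughgarden, Pricing network edges for heterogeneous selfish users, in: Proceedings of the 35th ACM Symposium on Theory of Computing, 2003.

[6] P. Marcotte, D.L. Zhu, Existence and computation of optimal tolls in multiclass network equilibrium problems, Operations Research Letters 37 (2009) 211–214.

[7] T. Harks, Pricing in resource allocation games based on Lagrangean duality and convexification, arXiv:1907.01976.

[8] L. Graf, T. Harks, J. Schwarz, Tolls for dynamic equilibrium flows, arXiv:2608.12136.

[9] R.B. Dial, Network-optimized road pricing: Part II: Algorithms and examples, Operations Research 47 (1999) 327–336.

[10] P.-Y. Su, N. Mehr, S. Sastry, Congestion games with heterogeneous valuations: An optimal transport approach, arXiv:2607.03625.

[11] J.M. Borwein, H. Wolkowicz, Facial reduction for a cone-convex programming problem, Journal of the Australian Mathematical Society A 30 (1981) 369–380.

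[12] J.M. Borwein, A.S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, Mathematical Programming 57 (1992) 15–48.

[13] A.J. Goldman, A.W. Tucker, Theory of linear programming, in: H.W. Kuhn, A.W. Tucker (Eds.), Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 53–97.

[14] D. Schmeidler, Equilibrium points of nonatomic games, Journal of Statistical Physics 7 (1973) 295–300.

[15] X. Chen, Z. Diao, X. Hu, Network characterizations for excluding Braess's paradox, Theory of Computing Systems 59 (2016) 747–780.

[16] R. Cole, T. Lianeas, E. Nikolova, When does diversity of user preferences improve outcomes in selfish routing?, arXiv:1702.07806.

[17] P. Cenciarelli, D. Gorla, I. Salvo, A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs, arXiv:1610.09320.

[18] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.
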